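# Private Kernel Learning over Encrypted Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods learn a linear classifier without computing the features, but the classifier they return contains training examples. Efficient differentially private versions are known for special kernels, such as shift-invariant ones. In this paper, we use learning over encrypted features to show that no general version exists. Assuming indistinguishability obfuscation and injective one-way functions, no polynomial-time private learner noticeably beats random guessing on all efficiently computable kernels. This holds even when one example suffices without privacy, and even if privacy is only required against efficient adversaries. For kernels of rank $d$, we give an efficient learner that is private against efficient adversaries and uses $\mathrm{poly}(d)$ examples. Under standard differential privacy this is impossible already for $d=1$, unless the polynomial hierarchy collapses.

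## 1 INTRODUCTION

Kernel methods are used on sequences, graphs, medical records and other data for which similarity is easier to define than coordinates. They are general: given any program computing a kernel $K$, the perceptron learns a large-margin classifier in polynomial time, whatever the dimension of the features. Its output has the form $\operatorname{sign}\sum_i c_iK(x_i,\cdot)$, where the $x_i$ are training examples. A hospital that publishes this classifier therefore publishes patient records.

Differential privacy (Dwork et al., 2006) is the standard remedy. Private linear learners add noise in feature space, which is possible when the features can be written down or sampled. It is unclear what to do when only the kernel is available. This leads to the following question:

> *Can one privately publish a large-margin classifier, in polynomial time, for every efficiently computable kernel? And does it help if the adversary is computationally bounded?*

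Our setting is related to that of Garcelon, Perchet and Pirotta (2021). They run a linear bandit algorithm on encrypted contexts, absorb the error of the approximate linear algebra in the analysis, and let a key holder decrypt the decision. A kernel learner is in a similar position, since it never sees the features. We use encryption in two ways. Encrypting the features and revealing only inner products gives kernels that are easy to learn but hard to learn privately. Encrypting the model and revealing only its predictions gives a private learner. A published classifier has no key holder, so an obfuscated program takes the place of their homomorphic encryption.

**Contributions.** We work under standard cryptographic assumptions. **1)** We answer the first question negatively (Thm. 7). The result covers any polynomial sample size, any circuit as hypothesis, margins close to one, and computational differential privacy. **2)** We give a computationally private learner for all kernels of rank $d$, using $\mathrm{poly}(d)$ examples (Thm. 6). A polynomial dependence on $d$ is necessary. **3)** We show that statistical privacy cannot be achieved efficiently even at rank one, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ (Thm. 8). Hence the two privacy notions differ for distribution-free, improper, polynomial-time classification.

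**Related work.** Chaudhuri et al. (2011), Rubinstein et al. (2012) and Bassily et al. (2022) give efficient private learners for shift-invariant kernels. Hall et al. (2013) add a Gaussian process to the solution, but a general kernel offers no known efficient way to publish a sample path. Jain and Thakurta (2013) study learning with kernel access only. Their positive results use a trusted prediction server, public unlabeled data, or a restricted domain. To our knowledge, the general problem has remained open.

The closest hardness results are those of Bun and Zhandry (2016) and Bun, Cohen and Desai (2024) on encrypted thresholds. Like them, we follow the tracing approach of Dwork et al. (2009). Their constructions do not provide a positive semidefinite kernel with a large margin.

Computational privacy was formalized by Mironov et al. (2009). With a single curator, it does not help for many low-dimensional tasks (Groce et al., 2011). Bun, Chen and Vadhan (2016) and Ghazi et al. (2023) separate it from statistical privacy on purpose-built tasks whose outputs contain cryptographic proofs. They leave natural tasks open.

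## 2 OBFUSCATION AND ENCRYPTED TABLES

Let $\lambda$ be the security parameter. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(\lambda)$. We write $X\approx Y$ if efficient tests distinguish $X$ from $Y$ with negligible advantage, and $\mathrm{negl}$ for a negligible quantity. Because tests are nonuniform, such bounds hold uniformly over fixed polynomial-size parameters. They survive averaging and polynomially many hybrid steps.

We use three primitives:

- *An indistinguishability obfuscator* $\mathcal O$ efficiently maps a circuit to one computing the same function. If $C,C'$ have the same size and compute the same function, then $\mathcal O(C)\approx\mathcal O(C')$.
- *An injective one-way function* $f$. For uniform $\sigma,r\in\{0,1\}^\lambda$, the bit $\langle r,\sigma\rangle \bmod 2$ is pseudorandom given $(f(\sigma),r)$ (Goldreich and Levin, 1989).
- *A puncturable pseudorandom function* $F_\kappa$. For each input $j$, a punctured key evaluates $F_\kappa$ everywhere except at $j$, and $F_\kappa(j)$ is pseudorandom given that key. These exist if one-way functions do (see Sahai and Waters, 2014).

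**Assumption 1.** *Indistinguishability obfuscators and injective one-way functions exist.*

Jain, Lin and Sahai (2021) construct obfuscators from well-studied assumptions.

**Encrypted tables.** Let $I\subseteq\{0,1\}^\lambda$ be an index set of polynomial size. Let $g:I\times I\to\mathbb Q$ be a table and $o:I\to\{0,1\}^\lambda$ an offset, which is zero unless stated otherwise. Draw a key $\kappa$ and define the ciphertexts
$$x_j=(j,\;F_\kappa(j)\oplus o(j)),\qquad j\in I.$$
The *encryption* of $g$ is the obfuscation $K$ of the program that returns $g(j,j')$ on input $(x_j,x_{j'})$, and $0$ if either input is not a ciphertext. If $g$ is positive semidefinite, then so is $K$, with the same rank.

Every index set, table and offset below has a circuit of a fixed polynomial size, whatever the polynomial $|I|$. We pad all programs, including those in the proofs, to a common size. Thus $K$ has size $s(\lambda)$ for one fixed polynomial $s$.

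**Proposition 2.** *If $g$ and $g'$ agree on $S\times S$ for some $S\subseteq I$, then their encryptions, with any offsets, satisfy $(K,(x_j)_{j\in S})\approx(K',(x'_j)_{j\in S})$.*

The proof is in App. B.1.

## 3 KERNEL LEARNING AND PRIVACY

A *kernel* is a circuit $K:\{0,1\}^k\times\{0,1\}^k\to\mathbb Q$ such that $K(x,x')=\langle\phi(x),\phi(x')\rangle$ for some map $\phi$ into a Euclidean unit ball. Its *rank* is the least possible dimension. A distribution on $\{0,1\}^k\times\{\pm1\}$ has *margin* $\gamma$ if some unit vector $w$ satisfies $y\langle w,\phi(x)\rangle\ge\gamma$ almost surely.

A learner $M$ receives the circuit $K$ and a sample $S$ of $n$ independent examples. It does not receive $\phi$. It outputs any circuit $h:\{0,1\}^k\to\{\pm1\}$. It has *advantage* $\tau$ at margin $\gamma$ if $\mathbb E[y\,h(x)]\ge\tau$ for every distribution of that margin. The expectation is over the sample, the learner's coins and a fresh example.

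The learner is $(\varepsilon,\delta)$-*statistically private* (SDP) if, for all samples $S,S'$ differing in one example and all tests $\mathcal T$,
$$\Pr[\mathcal T(M(K,S))=1]\le e^\varepsilon\Pr[\mathcal T(M(K,S'))=1]+\delta .$$
This is ordinary differential privacy. The learner is $(\varepsilon,\delta)$-*computationally private* (CDP) if the inequality holds for efficient tests, with $\delta+\mathrm{negl}$ in place of $\delta$. Tests may depend on $K$, $S$ and $S'$.

A learner for a family of kernels must be private on all samples, but only for kernels in that family. In particular, its privacy may rely on $K$ being positive semidefinite. All guarantees are required for sufficiently large $\lambda$.

## 4 AN ALGORITHM FOR KERNELS OF BOUNDED RANK

Let $K$ have rank at most $d$, and fix $\phi$ with values in $\mathbb R^d$ for the analysis. The goal is error $\alpha$ with probability $1-\beta$, where $\alpha,\beta,\gamma,\varepsilon,\delta\in(0,1]$.

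The learner has to express its classifier through training examples. We make the *function* computed by the classifier private, and then hide its representation. Proofs are in App. A.

> **Algorithm 1**
> **Input:** a kernel $K$ and a sample split into two parts.
> Step ❶: From the first part, privately select a subspace $W$ containing most features.
> Step ❷: Build random coordinates $z(x)$ on $W$.
> Step ❸: From the second part, privately learn a halfspace in these coordinates.
> Step ❹: Output an obfuscation of the resulting classifier.

**Step ❶: Selecting a Subspace**

We use the greedy partition of Kaplan et al. (2025). Let $Z_1$ be the sequence of features in the first part. Obtain $Z_{t+1}$ by keeping the vectors of $Z_t$ that lie in the span of their predecessors in $Z_t$. Put $W_t=\operatorname{span}Z_t$. Membership in a span and equality of spans are decided exactly from ranks of Gram matrices.

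Apply the stable histogram, recalled in App. A.1, to the list $(W_1,\dots,W_T)$. Let $W$ be the sum of the subspaces it retains.

**Proposition 3.** *For $T$ and a first part of size $\mathrm{poly}(d,1/\alpha,1/\varepsilon,\log\frac1{\beta\delta})$, the subspace $W\subseteq\mathbb R^d$ is $(\varepsilon,\delta/2)$-SDP. With probability $1-\beta/4$, it satisfies $\Pr[\phi(x)\notin W]\le\alpha/2$.*

**Step ❷: Building Coordinates**

Let $D$ be the least perfect square that is at least $4(\sqrt d+\sqrt{2\ln(8/\beta)})^2$, and let $\Lambda=\lceil4/\gamma\rceil$. Draw independent standard Gaussian vectors $g_1,\dots,g_D$ in $W$ and independent uniform $U_1,\dots,U_D\in[0,1]$. Define
$$z(x)_j=\frac{\lfloor\Lambda\langle g_j,\phi(x)\rangle+U_j\rfloor}{3\Lambda\sqrt D}.$$
The law of $z$ depends on the sample only through $W$. Computing $z$ requires approximate square roots, whose errors do depend on the examples. The randomized rounding erases these errors.

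**Proposition 4.** *(i) With probability $1-\beta/4$, the map $z$ sends the examples in the support with $\phi(x)\in W$ into the unit ball, with margin $\gamma/12$. (ii) In time polynomial in the input size, $D$ and $\log(\Lambda/\eta)$, one can sample a circuit that, under a suitable coupling, equals $z$ on all inputs with probability $1-\eta$.*

**Step ❸: Learning a Halfspace**

Halfspaces of margin $\gamma/12$ in the unit ball of $\mathbb R^D$ have a polynomial-time $(\varepsilon,\delta/2)$-SDP learner (Blum et al., 2005; Nguyen et al., 2020). It reaches error $\alpha/2$ with probability $1-\beta/8$ from $n_2=\mathrm{poly}(D,1/\gamma,1/\alpha,1/\varepsilon,\log\frac1{\beta\delta})$ examples.

Split the second part into $n_2$ groups of size $\lceil\log_2(8n_2/\beta)\rceil$. From each group take the first example with $\phi(x)\in W$ and $\|z(x)\|\le1$, and pass $(z(x),y)$ to that learner. Pass a fixed dummy example if there is none. The classifier is the learned halfspace composed with $z$.

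**Step ❹: Hiding the Representation**

Pad the classifier to a size that depends only on public parameters, and apply $\mathcal O$.

**Proposition 5.** *If an algorithm outputs circuits of a fixed polynomial size and their truth table is $(\varepsilon,\delta)$-SDP, then its composition with $\mathcal O$ is $(\varepsilon,\delta)$-CDP.*

## 5 THEORETICAL GUARANTEES

We first state the guarantee of Alg. 1. We then show that neither its dependence on the rank nor its computational notion of privacy can be removed.

**Theorem 6.** *Under Asm. 1, Alg. 1 is a polynomial-time $(\varepsilon,\delta)$-CDP learner for kernels of rank at most $d$. On any distribution of margin $\gamma$, it reaches error $\alpha$ with probability $1-\beta$ from $\mathrm{poly}(d,1/\gamma,1/\alpha,1/\varepsilon,\log\frac1{\beta\delta})$ examples.*

The lower bounds use only kernels of size $s(\lambda)$. In both, $n\ge2$, $1/\tau$ and $e^\varepsilon$ are arbitrary polynomially bounded functions of $\lambda$, and $\delta\le\tau/(40n)$.

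**Theorem 7.** *Under Asm. 1, for any $\gamma\le1-1/\mathrm{poly}(\lambda)$, no efficient $(\varepsilon,\delta)$-CDP learner has advantage $\tau$ at margin $\gamma$ for all kernels. This already holds for kernels of rank $\big(ne^\varepsilon/(\tau(1-\gamma))\big)^{O(1)}$.*

Since SDP implies CDP, this settles the first question under both notions. It also shows that $d^{\Omega(1)}$ examples are necessary in Thm. 6.

The proof (App. C) joins the negative class to the positive class by a path of encrypted points. Each step changes the inner product with at most one training example. The steps are small enough for the path to stay in the unit ball. An accurate classifier must change somewhere along the path, and that step identifies a training example.

The difficulty is to show that absent examples are not accused. The kernel itself separates consecutive points of the path, so a test holding several of them can tell them apart. We use the fact that $h$ sees one point at a time (Lem. 9).

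**Theorem 8.** *Under Asm. 1, if an efficient $(\varepsilon,\delta)$-SDP learner has advantage $\tau$ at margin $1$ for all rank-one kernels with values in $\{-1,0,1\}$, then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

By Thm. 6, no efficient attack on privacy can prove this. Instead, App. D builds a program whose path is unlocked by a satisfying assignment of a formula. If there is none, the program is a rank-one kernel, and privacy makes the outputs on two random halves of a population statistically close. If there is exactly one, tracing makes them statistically far.

## 6 DISCUSSION AND EXTENSIONS

**Tightness.** If $\gamma>1/\sqrt2$, any two examples satisfy $yy'K(x,x')\ge2\gamma^2-1>0$. A single example then gives the perfect classifier $\operatorname{sign}(y_iK(x_i,\cdot))$. Publish it for a random $i$ with probability $\tau$, and publish a random constant otherwise. This learner is $(0,\tau/n)$-SDP with advantage $\tau$, so the condition on $\delta$ is optimal up to a constant.

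**Computational Complexity.** The barriers concern running time. An unbounded learner can tabulate $\phi$ and apply the algorithm of Nguyen et al. (2020), whose sample size does not depend on the dimension. Our separation of CDP from SDP is therefore of the kind proved by Bun, Chen and Vadhan (2016), rather than the information-theoretic kind of Ghazi et al. (2023). Alg. 1 runs in polynomial time, but current obfuscators make it impractical.

**Scope.** The lower bounds apply to learners that, like the perceptron, take the kernel as an input. They do not exclude private learners tailored to a particular kernel. They show that such learners need a further resource, such as random features or public data.

## 7 CONCLUSION

Under standard cryptographic assumptions, differentially private learning has no general kernel trick. Computational privacy restores it at a sample cost polynomial in the rank. Statistical privacy does not, even at rank one, unless the polynomial hierarchy collapses. The optimal exponent of the rank remains open, as does a proof of the lower bounds without obfuscation.

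# Appendix

## A ANALYSIS OF THE ALGORITHM

### A.1 Selecting a Subspace (Proof of Prop. 3)

The stable histogram (Korolova et al., 2009; Balcer and Vadhan, 2018) adds independent noise to the count of each distinct entry of a list and retains the entries above a threshold. It uses only equality tests and is $(\varepsilon',\delta')$-SDP. With probability $1-\beta/8$, it retains any given entry occurring at least $C\log(8/(\beta\delta'))/\varepsilon'$ times, where $C$ is an absolute constant.

*Proof.* Suppose first that $Z'_1$ is $Z_1$ with one vector inserted. We show by induction that $Z'_t$ is $Z_t$ with at most one extra vector $e$. A vector that survives in $Z_t$ also survives in $Z'_t$, where it has at least the same predecessors. Moreover,
$$|Z'_{t+1}|=|Z'_t|-\dim W'_t\le|Z_t|+1-\dim W_t=|Z_{t+1}|+1.$$
This completes the induction and gives $W_t\subseteq W'_t$. If $e$ survives, it lies in the span of vectors of $Z_t$. Hence $W'_{t+1}\subseteq W_t$ as well.

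Now let $Z_1$ and $Z_1'$ differ by one replacement. Comparing each with their common subsequence gives $W_{t+1}\subseteq W'_t\subseteq W_{t-1}$ for $t\ge2$. The decreasing chain $(W_t)$ drops at most $d$ times, so the two lists differ in at most $2d+1$ entries. Take $\varepsilon'=\varepsilon/(2d+1)$ and $\delta'=\delta/(6(2d+1))$. By group privacy, $W$ is $(\varepsilon,\delta/2)$-SDP.

Take $T=(d+1)\lceil C\log(8/(\beta\delta'))/\varepsilon'\rceil$. Some subspace occurs at least $T/(d+1)$ times and is retained with probability $1-\beta/8$. In that case $W=W_t$ for some $t\le T$, so at most $dT$ sample vectors lie outside $W$.

Linear subspaces of $\mathbb R^d$ have VC dimension at most $d$, since a shattered set must be linearly independent. Uniform convergence, with failure probability $\beta/8$, gives the claim for a first part of size $O(dT/\alpha+(d+\log(1/\beta))/\alpha^2)$. ∎

### A.2 Building Coordinates (Proof of Prop. 4)

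*Proof.* (i) Define $A:W\to\mathbb R^D$ by $Av=(\langle g_j,v\rangle)_j/\sqrt D$. The singular values of a $D\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt D$ with probability $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). So those of $A$ lie in $[1/2,2]$ with probability $1-\beta/4$.

For $\phi(x)\in W$ we have $\|3z(x)-A\phi(x)\|\le1/\Lambda$, and hence $\|z(x)\|\le1$. Let $w_W$ be the projection of the separator $w$ on $W$, and let $w'=A(A^\top A)^{-1}w_W$. Then $\|w'\|\le2$ and
$$y\langle w',3z(x)\rangle\ge\gamma-2/\Lambda\ge\gamma/2.$$
Normalizing $w'$ gives margin $\gamma/12$.

(ii) Choose examples $b_1,\dots,b_r$ whose features form a basis of $W$. Let $EE^\top$ be the Cholesky factorization of their Gram matrix. The vector $c(x)=E^{-1}(K(b_i,x))_{i\le r}$ is the projection of $\phi(x)$ on $W$, written in an orthonormal basis. We may thus realize $\langle g_j,\phi(x)\rangle$ as $\langle\zeta_j,c(x)\rangle$, with independent standard Gaussian $\zeta_j\in\mathbb R^r$.

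The matrix $E^{-1}$ is obtained by exact rational elimination followed by $r$ square roots of rationals of polynomial length. Let $\nu=\eta2^{-k}/(4D)$. With polynomially many bits of $E^{-1}$, $\zeta_j$ and $U_j$, a circuit computes the argument of every floor to within $\nu$. This fails only on a Gaussian truncation event, whose probability we make at most $\eta/2$.

Since $U_j$ is uniform, each exact argument is within $\nu$ of an integer with probability at most $2\nu$. A union bound over the $D2^k$ arguments costs another $\eta/2$. ∎

### A.3 Privacy and Accuracy (Proofs of Prop. 5 and Thm. 6)

*Proof of Prop. 5.* For an output $C$, let $C^\ast$ be the lexicographically first circuit of the same size computing the same function. Then $\mathcal O(C^\ast)$ is a post-processing of the truth table, so it is $(\varepsilon,\delta)$-SDP. For every $C$ we have $\mathcal O(C)\approx\mathcal O(C^\ast)$. Averaging over $C$ proves the claim. ∎

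*Proof of Thm. 6.* Consider first the algorithm with the exact map $z$. A change in the first part affects the truth table only through $W$. Given $(W,z)$, a change in the second part alters at most one input of the halfspace learner. So the truth table is $(\varepsilon,\delta/2)$-SDP.

Apply Prop. 4(ii) with $\eta=\min(\beta,\delta)/8$. This adds at most $(1+e^\varepsilon)\eta\le\delta/2$ to the privacy bound. Prop. 5 then gives $(\varepsilon,\delta)$-CDP.

On the events of Prop. 3 and Prop. 4(i), an example is usable in Step ❸ exactly when $\phi(x)\in W$, which has probability at least $1/2$. With probability $1-\beta/8$, every group contains a usable example. The selected examples are then independent draws conditioned on $\phi(x)\in W$. With probability $1-\beta/8$, the learned halfspace has conditional error at most $\alpha/2$. The total error is at most $\alpha$, and the failure probabilities, including $\eta$, sum to less than $\beta$. ∎

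## B WHAT AN ENCRYPTED TABLE HIDES

### B.1 Hiding Unseen Entries (Proof of Prop. 2)

The proof combines punctured programming (Sahai and Waters, 2014) with the input-by-input hybrids of Boyle et al. (2014).

*Proof.* Change the offset one index at a time, and then the table one ordered pair at a time, in lexicographic order. Each intermediate object is described by the two original circuits and a counter, so it fits within the padding. It suffices to treat one change.

*Changing $o(j)$.* Puncture $\kappa$ at $j$ and hardwire $\sigma^\ast=F_\kappa(j)\oplus o(j)$, accepting $(j,\sigma)$ if and only if $\sigma=\sigma^\ast$. The function is unchanged, so obfuscation hides this step. By pseudorandomness, replace $\sigma^\ast$ with a uniform string, both in the program and in $x_j$. Now neither the function nor the ciphertexts depend on $o(j)$. Switch the offset, using obfuscation again, and undo the previous steps.

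*Changing one entry.* If the entry has the same value in both tables, obfuscation applies directly. Otherwise one of its indices, say $j$, is outside $S$. Make $\sigma^\ast$ uniform as above. It now occurs only in the test $\sigma=\sigma^\ast$.

For a uniform $r$, hardwire $Y=f(\sigma^\ast)$ and $c=\langle r,\sigma^\ast\rangle$ instead of $\sigma^\ast$, and test whether $f(\sigma)=Y$ and $\langle r,\sigma\rangle=c$. By injectivity the function is unchanged. By the Goldreich–Levin theorem, flipping $c$ is undetectable. After the flip no $\sigma$ passes the test, so the function does not depend on entries involving $j$. Switch the entry and undo the previous steps. ∎

### B.2 Hiding Positions

Let $\mathbb F$ be a field of characteristic two and polynomial size $P\ge4$, identified with a set of bit strings. A *point* is a pair $(u,s)\in[m]\times\mathbb F$, with *row* $u$ and *position* $s$. Let $G$ be a symmetric table on points.

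To encrypt $G$, draw a second puncturable key $\kappa'$. Derive from $F_{\kappa'}(u)$ an invertible affine map $\pi_u$ of $\mathbb F$, so that a uniform string would give a uniform map up to negligible bias. Give the point $(u,s)$ the index $(u,\pi_u(s))$, and encrypt the resulting table on indices as in Sec. 2.

Write $x_p$ for the ciphertext of a point $p$. For $A\subseteq\mathbb F$, let $\bar h(u,A)$ be the average of $h(x_{(u,s)})$ over $s\in A$.

The next lemma is the main step. As in Kowalczyk et al. (2016), we bound a second moment using two ciphertexts at a time. Here, however, the table entry between those two ciphertexts is visible and arbitrary.

**Lemma 9.** *Let $G$ have unit diagonal. Let $S$ be a set of points and $u$ a row containing none of them. Let $A,B\subseteq\mathbb F$ be disjoint sets of size $R$ such that, for each $p\in S$, the value $G((u,s),p)$ is constant over $s\in A\cup B$. If an efficient algorithm computes $h$ from $K$ and $(x_p)_{p\in S}$, then*
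$$\mathbb E\big(\bar h(u,A)-\bar h(u,B)\big)^2\le20/\sqrt R+\mathrm{negl}.$$

*Proof.* Puncture $\kappa'$ at $u$ and hardwire $\pi_u$. The table is unchanged, so Prop. 2 applies with all indices revealed. By pseudorandomness, we may then take $\pi_u$ uniform and independent of the punctured key. Fix the punctured key and a position $s_0\in A$. Write $h_t$ for the value of $h$ on the ciphertext with *index* $(u,t)$.

For a symmetric function $H$ on pairs of distinct elements of $\mathbb F$, define a table $g[H]$ on indices as follows:

- Entries with both indices outside row $u$ are unchanged.
- Against the other rows, every index of row $u$ has the entries of the point $(u,s_0)$.
- Within row $u$, the diagonal is $1$ and the entry at $t\ne t'$ is $H(t,t')$.

This table does not involve $\pi_u$. It need not be positive semidefinite, which does not matter because we use only the efficiency of the algorithm.

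For a number $a$, let $c_a(t,t')=\mathbb E[h_th_{t'}]$ when the table is $g[H]$ with $H\equiv a$. Let $\bar c_a$ be its average over distinct $t,t'$.

Take distinct $s,s'\in A\cup B$ and let $a=G((u,s),(u,s'))$. Given $\pi_u$, the true table agrees with this constant-$a$ table on the indices of $S\cup\{(u,s),(u,s')\}$. The pair $(\pi_u(s),\pi_u(s'))$ is uniform among distinct pairs. So Prop. 2 gives
$$\mathbb E[h(x_{(u,s)})h(x_{(u,s')})]=\bar c_a\pm\mathrm{negl}.\tag{1}$$

We now show that $\bar c_a$ barely depends on $a$. For $b\in\{0,1\}$, let $H_b(t,t')=a$ if $\langle t,t'\rangle=b \pmod 2$, and $0$ otherwise. Let $e_b(t,t')=\mathbb E[h_th_{t'}]$ under $g[H_b]$. By Prop. 2, $e_b(t,t')$ is negligibly close to $c_a(t,t')$ if $\langle t,t'\rangle=b$, and to $c_0(t,t')$ otherwise. Hence
$$c_a(t,t')-c_0(t,t')=(-1)^{\langle t,t'\rangle}\big(e_0(t,t')-e_1(t,t')\big)\pm\mathrm{negl}.$$
The Hadamard matrix has operator norm $\sqrt P$, so every vector $(h_t)\in\{\pm1\}^P$ satisfies Lindsey's bound
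$$\Big|\sum_{t\ne t'}(-1)^{\langle t,t'\rangle}h_th_{t'}\Big|\le P^{3/2}+P.$$
Take expectations under $g[H_0]$ and $g[H_1]$, and divide by $P(P-1)$. This gives
$$|\bar c_a-\bar c_0|\le\frac2{\sqrt P-1}+\mathrm{negl}\le\frac4{\sqrt P}+\mathrm{negl}.\tag{2}$$

Finally, let $\chi_s=1$ on $A$ and $\chi_s=-1$ on $B$. Since $\sum_s\chi_s=0$, the quantity to be bounded equals
$$R^{-2}\sum_{s,s'\in A\cup B}\chi_s\chi_{s'}\big(\mathbb E[h(x_{(u,s)})h(x_{(u,s')})]-\bar c_0\big).$$
The diagonal terms contribute at most $4/R$. By (1) and (2), the others contribute at most $16/\sqrt P+\mathrm{negl}$. The claim follows from $P\ge R$. ∎

### B.3 Accusing a Row

We use linear tracing (see Boneh and Zhandry, 2014). Let $P$ be the least power of two that is at least $(L+1)R$. Let $B_0,\dots,B_L\subseteq\mathbb F$ be consecutive blocks of $R$ positions. Points with positions in $B_0$ or $B_L$ are *data points*, with labels $-1$ and $+1$ respectively. All other points are *probes*. For $V\subseteq[m]$, let $\mathcal D_V$ be uniform on the labeled ciphertexts of data points with rows in $V$.

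Call $G$ a *ladder* if it is symmetric with unit diagonal, and there is a map $v:[L]\to[m]$ with the following property. For every row $u$, every $\ell\in[L]$ and every data point $p$ outside rows $u$ and $v(\ell)$, the value $G((u,s),p)$ is constant over $s\in B_{\ell-1}\cup B_\ell$.

Define the set of accused rows by
$$\mathrm{Acc}(h,u)=\{v(\ell):|\bar h(u,B_\ell)-\bar h(u,B_{\ell-1})|\ge\tau/L\}.$$
It is efficiently computable from $h$ and the ciphertexts of row $u$.

**Corollary 10.** *Let $G$ be a ladder and put $\xi=20L^3/(\tau^2\sqrt R)+\mathrm{negl}$.*

*(i) If $h$ is efficiently computed from $K$ and the ciphertexts of a fixed list of data points avoiding rows $u$ and $v$, then $\Pr[v\in\mathrm{Acc}(h,u)]\le\xi$.*

*(ii) For any random $h$ and an independent uniform $u\in V$,*
$$\Pr[\mathrm{Acc}(h,u)\neq\emptyset]\ge\mathbb E_{h,\,(x,y)\sim\mathcal D_V}[y\,h(x)]-\tau/2.$$

*Proof.* For (i), apply Lem. 9 and Markov's inequality to each of the at most $L$ steps with $v(\ell)=v$.

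For (ii), let $\Delta=\bar h(u,B_L)-\bar h(u,B_0)$, so that $\mathbb E\Delta=2\mathbb E[y\,h(x)]$. We always have $\Delta\le2$. If no row is accused, telescoping gives $\Delta<\tau$. Thus $\mathbb E\Delta\le\tau+2\Pr[\mathrm{Acc}(h,u)\ne\emptyset]$. ∎

## C GENERAL KERNELS (Proof of Thm. 7)

Suppose that $M$ is such a learner. By increasing $\gamma$, we may assume that $\rho=1-\gamma$ is the inverse of an integer. Put
$$m=\lceil8(n+2)^2/\tau\rceil,\qquad q=2m/\rho^2,\qquad L=qm.$$
Choose $R$ so that $(m+ne^\varepsilon)\xi\le\tau/100$ for large $\lambda$. The number of points is $mP=(ne^\varepsilon/(\tau\rho))^{O(1)}$, which bounds the rank.

### C.1 A Positive Semidefinite Ladder

Let $e_0,\dots,e_m$ be orthonormal. Assign to each data point of row $v$ and label $y$ the vector
$$\psi=y(\gamma e_0+\rho e_v).$$
For $0\le\ell\le L$, write $\ell=am+i$ with $0\le i<m$. For $0<\ell<L$, assign to each probe in block $\ell$ the vector
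$$\psi=\gamma\Big(\frac{2a}q-1\Big)e_0+\frac{2\gamma^2}{q\rho}(e_1+\dots+e_i).$$
Probes outside all blocks receive $\psi=0$. Since $4m/(q\rho)^2\le\rho^2$, all squared norms are at most $\gamma^2+\rho^2\le1$.

Let $G$ be the Gram matrix of these vectors with its diagonal raised to $1$. This amounts to giving each point an extra orthogonal component. The encryption $K$ of $G$ is therefore a kernel for every choice of keys. The vector $e_0$ shows that $\mathcal D_{[m]}$ has margin $\gamma$.

Consider a point of row $u$ in block $\ell\in\{0,\dots,L\}$ and a data point of row $v\ne u$ with label $y$. Their entry in $G$ is
$$y\gamma^2\Big(\frac{2(a+\mathbf 1\{v\le i\})}q-1\Big).$$
This formula also holds at $\ell=0$ and $\ell=L$. The number $a+\mathbf 1\{v\le i\}$ counts the integers in $\{1,\dots,\ell\}$ congruent to $v$ modulo $m$. So $G$ is a ladder with $v(\ell)\equiv\ell\pmod m$.

### C.2 Contradicting Privacy

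Draw data points $p_1,\dots,p_n,p'$ and a row $u$, all independent and uniform. Let $h$ be the output of $M$ on $K$ and the labeled ciphertexts of $p_1,\dots,p_n$. By accuracy and Cor. 10(ii), some row is accused with probability at least $\tau/2$.

The $n+2$ rows drawn are distinct except with probability $\tau/16$. Fix any choice of the points and of $u$ with distinct rows, leaving the keys random. By Cor. 10(i), each row outside the sample is accused with probability at most $\xi$.

Now consider the row of $p_i$. If $p_i$ is replaced by $p'$, this row is also accused with probability at most $\xi$. For fixed keys, $K$ is a kernel and the accusation is an efficient test. Applying CDP and averaging over the keys, the row of $p_i$ is accused on the original sample with probability at most $e^\varepsilon\xi+\delta+\mathrm{negl}$.

A union bound over the rows gives
$$\frac\tau2\le\frac\tau{16}+(m+ne^\varepsilon)\xi+n\delta+\mathrm{negl}\le\frac\tau{16}+\frac\tau{100}+\frac\tau{40}+\mathrm{negl}.$$
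This is false for large $\lambda$. ∎

## D KERNELS OF RANK ONE (Proof of Thm. 8)

### D.1 Privacy Hides a Random Split

The following is a form of the known stability of private algorithms under resampling (see Bun et al., 2023). We prove the version we need.

**Lemma 11.** *Let $M$ be $(\varepsilon,\delta)$-SDP on $n$ examples. Let $Q_j^0,Q_j^1$, for $j\in[N]$, be distributions on examples. For uniform $\omega\in\{0,1\}^N$, put $Q_b=\frac1N\sum_jQ_j^{\omega_j\oplus b}$. Then*
$$\mathbb E_\omega\,\mathrm{TV}\big(M(Q_0^{\otimes n}),M(Q_1^{\otimes n})\big)\le n\Big(\frac{e^\varepsilon}{2\sqrt N}+\delta+\frac nN\Big).$$

*Proof.* The mixture $\bar Q=(Q_0+Q_1)/2$ does not depend on $\omega$. In hybrid $i$, draw the first $i$ examples from $Q_0$ and the rest from $\bar Q$.

To compare hybrids $i-1$ and $i$, condition on the other $n-1$ examples, on the components $j$ from which the first $i-1$ were drawn, and on $\omega_j$ for those components. By convexity, it suffices to bound the expected conditional distance. The remaining bits of $\omega$ are still independent and uniform.

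Let $\mu_j^b$ be the output law when example $i$ is drawn from $Q_j^b$. The two conditional laws differ by
$$\frac1{2N}\sum_j(-1)^{\omega_j}(\mu_j^0-\mu_j^1).$$
The conditioned terms have total $\ell_1$ norm at most $n/N$.

Let $\mu$ be the output law with some fixed example in position $i$. By privacy, $\mu_j^b=\theta_j^b\mu+r_j^b$, where $\theta_j^b$ is a function with values in $[0,e^\varepsilon]$ and $r_j^b\ge0$ has mass at most $\delta$. The remainders contribute at most $\delta$ to the norm. At each output, the sum of the unconditioned terms $(-1)^{\omega_j}(\theta_j^0-\theta_j^1)$ has second moment at most $Ne^{2\varepsilon}$. These terms contribute at most $e^\varepsilon/(2\sqrt N)$ in expectation.

Total variation is half the $\ell_1$ norm. Sum over the $n$ hybrids, and repeat the argument for $Q_1$. ∎

### D.2 Reducing Unique Satisfiability to Statistical Difference

Goldwasser and Rothblum (2007) reduced satisfiability to statistical distance in order to rule out statistical obfuscation. Brakerski et al. (2016) extended this using randomly shifted unique witnesses. We adapt both ideas to learners.

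Let $M$ be a learner as in Thm. 8. Choose a polynomially bounded power of two $m$ with
$$n\big(e^\varepsilon/\sqrt{2m}+2n/m\big)\le\tau/120.$$
Put $L=m$, and choose a polynomially bounded power of two $R$ with $m\xi\le\tau/100$ for large $\lambda$.

Define a symmetric table $G$ with unit diagonal:

- Two data points with labels $y,y'$ have entry $yy'$.
- A probe in block $\ell$ and a data point of row $v$ and label $y$ have entry $y$ if $v\le\ell$, and $-y$ otherwise.
- All other off-diagonal entries are $0$.

This is a ladder with $v(\ell)=\ell$. Let $G^\circ$ be $G$ with every entry involving a probe set to zero, including diagonal entries. Its encryption is a rank-one kernel with values in $\{-1,0,1\}$, for which each $\mathcal D_V$ has margin $1$.

**The reduction.** Let $\Phi$ be a formula of size at most $\lambda$. Pad its assignments to $\lambda$ bits, requiring the extra bits to be zero. Encrypt $G$ as in App. B.2, with one change: when $j$ is the index of a probe, the program accepts $(j,\sigma)$ if and only if $\sigma\oplus F_\kappa(j)$ satisfies $\Phi$. Call the obfuscated program $K_\Phi$. Both $K_\Phi$ and the data ciphertexts can be generated without a satisfying assignment.

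For $b\in\{0,1\}$, define a polynomial-size sampling circuit $C_b$:

1. Generate the keys and $K_\Phi$.
2. Pair up the rows. Send a uniformly chosen row of each pair to $V_0$ and the other to $V_1$.
3. Run $M$ on $K_\Phi$ and $n$ examples from $\mathcal D_{V_b}$, obtaining $h$.
4. Output the keys, $K_\Phi$, $V_0$ and $h$.

**If $\Phi$ is unsatisfiable.** No probe is accepted, so $K_\Phi$ computes the encryption of $G^\circ$, and $M$ is private for it. Condition on the keys and $K_\Phi$, and apply Lem. 11 with $N=m/2$. This gives
$$\mathrm{TV}(C_0,C_1)\le\tau/120+\tau/40=\tau/30.$$

**If $\Phi$ has exactly one satisfying assignment $w$.** The program is equivalent to the one encrypting $G$ with offset $w$ on probes and $0$ on data points. Consider the test that computes all ciphertexts from the keys and $w$, draws $u\in V_0$ uniformly, and accepts if $\mathrm{Acc}(h,u)$ meets $V_0$.

Given the obfuscated program and all ciphertexts, one can efficiently run steps 2 and 3 and this test. By obfuscation and Prop. 2 with $S=I$, we may therefore analyze the test on the ordinary encryption of $G$, at negligible cost.

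Under $C_1$, the sample avoids $V_0$. By Cor. 10(i), the test accepts with probability at most $m\xi+\mathrm{negl}\le\tau/100+\mathrm{negl}$.

Under $C_0$, the advantage of $h$ on $\mathcal D_{V_0}$ involves only data ciphertexts, and $G$ agrees with $G^\circ$ on data points. By Prop. 2 and the accuracy of $M$, this advantage is at least $\tau-\mathrm{negl}$. By Cor. 10(ii), some row is accused with probability at least $\tau/2-\mathrm{negl}$.

The row $u$ occurs in the sample with probability at most $2n/m$. When it does not, Cor. 10(i) shows that a row of $V_1$ is accused with probability at most $m\xi$. So under $C_0$ the test accepts with probability at least $\tau/4$.

### D.3 Collapsing the Hierarchy

Take $J=\lceil8/\tau\rceil\le9/\tau$ independent copies of each circuit. If $\Phi$ is unsatisfiable, the two products are at distance at most $9/30<1/3$. If $\Phi$ is uniquely satisfiable, consider the event that the test accepts some copy. It has probability at least $1-e^{-2}$ under $C_0^{\otimes J}$ and at most $0.1$ under $C_1^{\otimes J}$. The distance then exceeds $2/3$.

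Deciding whether two sampling circuits are at distance at most $1/3$ or at least $2/3$ is in $\mathsf{SZK}$ (Sahai and Vadhan, 2003). Moreover, $\mathsf{SZK}\subseteq\mathsf{AM}\cap\mathsf{coAM}$ (Fortnow, 1987; Aiello and Håstad, 1991) and $\mathsf{AM}\subseteq\mathsf{NP/poly}$. So there are polynomial-size nondeterministic circuits that accept all unsatisfiable formulas and reject all uniquely satisfiable ones.

The randomized reduction of Valiant and Vazirani (1986) preserves unsatisfiability. It makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. By a union bound, there is a polynomial-size list of random strings containing a successful one for every satisfiable formula of a given size. A formula is then unsatisfiable if and only if the nondeterministic circuit accepts all its images under this list. Hence $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. ∎
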